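# Short-Circuiting Directed Graphs: High-Precision Synopses for Markov Chains with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a graph can be compressed for label propagation when its similarities are asymmetric, so that the solution no longer minimizes an energy. Consider any absorbing Markov chain on $n$ states whose underlying graph has no $K_h$ minor. We prove that its matrix of hitting probabilities is within additive error $\varepsilon$ of a product $XY^\top$ in which every row of $X$ and $Y$ takes $(h\log(n/\varepsilon))^{O(1)}$ bits. The chain need not be reversible, and the bound is independent of its weights and hitting times. The factors are computed with polynomially many operations. The polynomial dependence on $h$ is necessary.

As an application, consider a stream with window $\tau$ and polynomially bounded integer weights, in which every unlabeled point has an arc to a labeled one. If the graph on the unlabeled points excludes a fixed minor, directed label propagation to inverse-polynomial precision needs only $\tau\,\mathrm{polylog}\,n$ bits. For general directed graphs, $\Omega(\tau^2)$ bits are needed even at constant precision. Our streaming algorithm is efficient in space but takes exponential time.

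## 1. Introduction

Graph-based semi-supervised learning classifies a point by starting a random walk at it and asking which label the walk meets first (Zhu et al., 2003). Wagner et al. (2018) carried this method to data streams. They replace the past by its *short-circuit graph* on the $\tau$ most recent points. This is a weighted clique, so it takes about $\tau^2$ numbers to store. They asked whether approximate short-circuit graphs could be used for learning, and pointed out the obstacle: those approximations preserve energy, while classification needs the value at each node.

The obstacle is more basic when similarity is asymmetric. This happens with links, with one-way roads, and with kernels whose bandwidth varies between points (Levin et al., 2004; Zhou et al., 2005). The walk still defines a labeling, but in general this labeling does not minimize a Dirichlet energy. Quadratic memory is then unavoidable, even at constant precision (Proposition 6.3). The hard instances contain large clique minors. We show that, up to polynomial and logarithmic losses, such minors are the only obstruction.

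**Problem Statement.** *Given a directed graph with arbitrary weights, give each node a short synopsis from which the probability that a walk from $u$ ever visits $v$ can be recovered to high precision.*

**Our Solution.** If the graph excludes $K_h$ as a minor, then $(h\log(n/\varepsilon))^{O(1)}$ bits per node suffice for additive error $\varepsilon$, and recovery is one sparse inner product (Theorem 5.4). This covers every absorbing chain on a planar graph, including chains with strong drift or exponentially long trapping times. For a fixed excluded minor and inverse-polynomial precision, it has the following consequences.

- The short-circuit graph on any $k$ terminals takes $k\,\mathrm{polylog}\,n$ bits (Corollary 5.5).
- If absorption takes polynomial expected time, the labeled nodes can be chosen after compression. The cost of label propagation then depends only polylogarithmically on $n$ (Corollary 5.6).
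- In the stream model of Section 6, with polynomial weights, the memory drops from quadratic to nearly linear in the window (Theorem 6.2). This is a bound on space only.

**Our Techniques.** We apply star-mesh transforms in random order, cut the resulting hitting probabilities into slices between level sets, and sample the slices. For *every* absorbing chain, this turns the Laplacian system into one with polylogarithmic condition number (Theorem 4.1). The inverse is therefore close to a low-degree polynomial, that is, a sum over short walks among the slices.

A martingale argument, run in both directions of time, shows that the slices cross each other rarely. With an excluded minor, their intersection graph then has small separators. We use these to group the short walks so that each node takes part in few groups.

### 1.1. Related Work

For undirected graphs, short-circuit graphs have spectral approximations of size $\tilde O(k/\varepsilon^2)$ (Durfee et al., 2017; Li & Schild, 2018), which can be maintained under updates (Goranci et al., 2018; 2026). The dependence on $1/\varepsilon$ is at least polynomial. For directed graphs we use the Eulerian scaling of Cohen et al. (2016). Randomized elimination gives fast solvers (Kyng & Sachdeva, 2016; Cohen et al., 2018), but a high-precision solve reads the whole graph.

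On planar graphs, nested dissection (Lipton et al., 1979) gives exact inverse factors with $O(\sqrt n)$ entries per row. To our knowledge, this was the best bound for arbitrary weights at high precision. For shortest paths, approximate synopses have size proportional to $1/\varepsilon$ (Thorup, 2004), and exact ones need $\Omega(\sqrt n)$ bits (Gavoille et al., 2004).

The closest results are fast multipole and hierarchical representations of Green's functions (Greengard & Rokhlin, 1987; Bebendorf & Hackbusch, 2003; Schäfer et al., 2021). They rely on Euclidean geometry and ellipticity. Bebendorf (2014) obtains ranks independent of coefficient contrast for diffusion problems, in suitable norms.

Several ingredients are borrowed. Redundant multilevel bases go back to Bramble et al. (1990), and locality through polynomial approximation to Demko et al. (1984). We sample by leverage as in Spielman & Srivastava (2011) and count intersections as in Clarkson & Shor (1989). Weak reachability is due to Kierstead & Yang (2003). Our bound on it uses duality in the style of Leighton & Rao (1999), and is related to the weighted separators of Dvořák (2020).

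## 2. Preliminaries

**Notation.** Let $|V|=n\ge2$, $h\ge4$, $0<\varepsilon<1/2$ and $\lambda=\log_2(n/\varepsilon)$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $A^+$ for the pseudoinverse. A *separator* of a $t$-node graph is a node set whose removal leaves components of size at most $2t/3$.

**Directed Label Propagation.** An *absorbing chain* is a substochastic matrix $P$ on $V$ with $P^t\to0$. The missing probability goes to an extra node $o$. The *underlying graph* $\mathcal G$ on $V$ joins $u\ne v$ when $P(u,v)+P(v,u)>0$. Arcs to $o$ are not part of $\mathcal G$. Put

$$N=(I-P)^{-1},\qquad H(u,v)=N(u,v)/N(v,v).$$

Then $H(u,v)$ is the probability that a walk from $u$ ever visits $v$.

In label propagation, $V$ is the unlabeled set and $o$ stands for the labeled nodes. The *harmonic solution* is $\mathbf f=N\mathbf y$, where $\mathbf y(u)$ is the probability of stepping from $u$ to a node labeled 1.

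**Short-Circuit Operator.** For terminals $T\subseteq V$, let $P\langle T\rangle(u,v)$ be the probability that the next terminal visited by a walk from $u\in T$ is $v$. Then $I-P\langle T\rangle=(N_{TT})^{-1}$ is the Schur complement of $I-P$ onto $T$. Eliminating a single node is the directed star-mesh transform.

### 2.1. Flow Networks

**Definition 2.1.** *A flow network assigns weights $w\ge0$ to arcs on $V\cup\{o\}$ so that the inflow and outflow of each node $v$ have a common value $\pi(v)$, and $w(o,v)=1$ for all $v\in V$. Its Laplacian acts on functions on $V$, extended by $f(o)=0$, as*

$$(Lf)(u)=\sum_{v\in V\cup\{o\}}w(u,v)\,(f(u)-f(v)).$$

The *forward walk* moves from $u$ to $v$ with probability $w(u,v)/\pi(u)$, and the *backward walk* with probability $w(v,u)/\pi(u)$. Both stop at $o$. They reach it because a connected circulation is strongly connected. So $g=L^{-1}$ exists and is nonnegative.

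Since $L^\top\mathbf 1=\mathbf 1$, every column of $g$ sums to 1. By the maximum principle, its largest entry is on the diagonal. Thus

$$0\le g(u,v)\le g(v,v),\qquad 1/n\le g(v,v)\le1. \tag{1}$$

Every absorbing chain is the forward walk of a flow network: take $\pi(v)=\sum_uN(u,v)$ and $w(u,v)=\pi(u)P(u,v)$, and send the remaining outflow to $o$. Then $H(u,v)=g(u,v)/g(v,v)$. The flows may be exponentially large, but they can be capped.

**Lemma 2.2.** *For $0<\delta<1$, the weights of a flow network can be lowered to give a flow network with $\pi\le64n^6/\delta$, while every entry of $g$ changes by at most $\delta$.*

The proof appears in Appendix A.

## 3. The Compression Algorithm

Fix an order $\prec$ on $V$, and eliminate the nodes from last to first. Let $\psi_z(u)$ be the probability that the forward walk from $u$ reaches $z$ before $o$ and before any $y\prec z$. Define $\bar\psi_z$ likewise for the backward walk.

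Let $g_z$ be the inverse of the principal submatrix of $L$ on $\{y\succeq z\}$, padded with zeros, and put $d_z=1/g_z(z,z)\ge1$. Then $\psi_z=d_zg_z(\cdot,z)$ and $\bar\psi_z=d_zg_z(z,\cdot)$. Removing $z$ from that submatrix subtracts $\psi_z\bar\psi_z^\top/d_z$ from its inverse. Hence

$$g=\sum_z\psi_z\bar\psi_z^\top/d_z,\qquad (L\psi_z)(z)=(L^\top\bar\psi_z)(z)=d_z. \tag{2}$$

These factors are dense, so we slice them. Let $I_j=[2^{-j},2^{1-j}]$ for $1\le j\le J$, and $I_{J+1}=[0,2^{-J}]$. For an index $i=(z,j)$, write $I_j=[a,a+\xi_i]$ and define

$$b_i=\frac{(\psi_z-a)_+-(\psi_z-a-\xi_i)_+}{\xi_i},\qquad c_i=\frac{d_z}{\xi_i}.$$

The *slice* $b_i$ takes values in $[0,1]$, and its *root* is $z$. Summing $\xi_ib_i$ over the slices with root $z$ gives $\psi_z$. Backward slices $\bar b_i$ are defined from $\bar\psi_z$ in the same way.

> **Algorithm SSC: Sliced Short-Circuiting**
>
> *Parameters:* $J=\Theta(\log n)$ and $K=\Theta(\log^4n)$.
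>
> 1. Form the flow network of $P$, and cap it with $\delta=\varepsilon/(3n)$.
> 2. Draw $\prec$ uniformly at random and compute the slices.
> 3. Keep each $b_i$ and each $\bar b_i$ independently with probability $\min(1,K\xi_i)$.
> 4. Let $\Phi$ and $\bar\Phi$ have the kept vectors $b_i/\sqrt{c_i}$ and $\bar b_i/\sqrt{c_i}$ as columns. Set $A=\bar\Phi^\top L\Phi$.
> 5. Approximate $A^+$ by a polynomial. Order the kept slices by Lemma 5.3, and group the terms by their earliest slice to obtain $X,Y$ (Appendix E).
> 6. Return $X,Y$ if they meet the size and error bounds. Otherwise repeat.

## 4. Conditioning by Short-Circuiting

Steps 2–4 need no assumption on the graph or its weights. They rest on the fact that a walk sets few records in a random order. With $p=\log_2(40n(n+1))$, call $\prec$ *good* if

$$\sum_z\psi_z(u)\le p\quad\text{and}\quad\sum_z\bar\psi_z(u)\le p\qquad\text{for all }u. \tag{3}$$

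**Theorem 4.1.** *For every flow network, the following hold together with probability at least $3/4$.*

1. *The order is good, and no slice with $j=J+1$ is kept.*
2. *Each row of $\Phi$ and $\bar\Phi$ has at most $q=O(\log^5n)$ nonzero entries.*
3. *$\|A\|\le4q$ and $\|A^+\|\le2(J+1)$.*
4. *$g=\Phi A^+\bar\Phi^\top$.*

The proof appears in Appendix B. The role of energy is played by the total imbalance of a slice, which satisfies $\|Lb_i\|_1\le4c_i$. The identity in item 4 is exact. Sampling affects only the condition number, which is why the final cost is polylogarithmic in $1/\varepsilon$.

## 5. SSC Analysis

### 5.1. The Slice Graph

**Definition 5.1.** *The slice graph has the kept slices as nodes. A forward and a backward slice are adjacent if their entry in $A$ is nonzero.*

Even in a grid, many horizontal strips can cross many vertical strips while every node lies in only two of them. We must show that slices do not behave this way.

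**Claim 5.2.** *Suppose $\mathcal G$ has no $K_h$ minor, the network is capped as in Step 1, and the order is good. With probability at least $0.9$, every $t$-node subgraph of the slice graph has a separator of size at most $(h\lambda)^{O(1)}\sqrt t$.*

In an ordered graph, $u$ *weakly $r$-reaches* $v$ if $v$ is the earliest node on some path from $u$ to $v$ with at most $r$ edges. Small separators do not give a bound polynomial in $r$ alone on the number of such $v$ (Grohe et al., 2018). They do once logarithmic factors are allowed.

**Lemma 5.3.** *Let a graph have $m\ge2$ nodes, and let $r,\sigma\ge1$. Suppose every $t$-node subgraph has a separator of size at most $\sigma\sqrt t$. Then there is an order in which each node weakly $r$-reaches $O(\sigma^2r^4\log^5m)$ nodes. It can be found in randomized polynomial time.*

The proofs appear in Appendices C and D.

### 5.2. Theoretical Guarantees of SSC

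**Theorem 5.4.** *Let $P$ be any absorbing chain on $n$ nodes whose underlying graph has no $K_h$ minor. There are matrices $X,Y$ with*

$$|H(u,v)-(XY^\top)(u,v)|\le\varepsilon\qquad\text{for all }u,v,$$

*such that each row of $X$ and $Y$, stored as a list of its nonzero entries, takes $(h\log(n/\varepsilon))^{O(1)}$ bits. Algorithm SSC finds them with an expected polynomial number of arithmetic operations and square roots.*

Equivalently, let $M$ be any nonsingular, row diagonally dominant matrix with positive diagonal, nonpositive off-diagonal entries, and such an underlying graph. Then $M^{-1}(u,v)/M^{-1}(v,v)$ has this form. One example is the five-point upwind scheme for convection–diffusion, with any velocity field.

**Corollary 5.5.** *For such a chain and any $T\subseteq V$, the matrix $P\langle T\rangle$ can be stored to entrywise error $\varepsilon$ in $|T|\,(h\log(n/\varepsilon))^{O(1)}$ bits.*

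**Corollary 5.6.** *Suppose also that the expected absorption time from every node is at most $D$. There are synopses of $s=(h\log(nD/\varepsilon))^{O(1)}$ bits per node with the following property. Let any $k$ nodes later receive labels in $[0,1]$, with absorption counted as label 0. After $O(k^3+k^2s)$ operations, the harmonic solution at any node can be evaluated to error $\varepsilon$ in $O(s)$ operations.*

The size of the largest clique minor is the right parameter for every graph.

**Proposition 5.7.** *If a graph has a $K_{2m}$ minor and $\varepsilon<1/(2m)$, then some absorbing chain supported on it requires a row of $\Omega(m)$ bits.*

These four statements are proved in Appendix E.

## 6. Data Streams

**Definition 6.1.** *A directed vicinity stream has at most $n$ points and integer arc weights in $[0,\omega]$, with $n$ and $\omega$ known in advance. An arriving unlabeled point may have arcs to and from the previous $\tau$ unlabeled points. It also has arcs to earlier labeled points, at least one of them with positive weight. An arriving labeled point may receive arcs from the previous $\tau$ unlabeled points. Each weight is presented once, when its later endpoint arrives.*

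This is a directed version of the temporal vicinity graph of Wagner et al. (2018), with missing arcs allowed. We do not count the raw points used to compute the weights. For example, an image of width $\tau$, scanned by rows with four neighbors per pixel, gives a planar graph on the unlabeled points.

**Theorem 6.2.** *If the graph on the unlabeled points has no $K_h$ minor, a deterministic one-pass algorithm returns the harmonic solution of each arriving point to error $\varepsilon$ using $\tau\,(h\log(n\omega/\varepsilon))^{O(1)}$ bits. Its running time may be exponential in this space bound.*

**Proposition 6.3.** *Consider algorithms that answer each point to error $1/3$ with probability $2/3$. On general directed vicinity streams they need $\Omega(\tau^2)$ bits, even for $n,\omega=O(\tau)$. If the unlabeled points form a forest, they still need $\Omega(\tau)$ bits.*

The proofs appear in Appendix F.

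## 7. Conclusion and Future Work

With an excluded minor, the values needed for label propagation can be stored in polylogarithmic space per node, without symmetry. The exponents in our bounds are large, and we have not optimized them. Two algorithmic questions remain open here: computing the factors in nearly linear time, and replacing the exhaustive search in Theorem 6.2 by an efficient update.

## A. Proof of Lemma 2.2

We first show that $f=g(\cdot,v)$ satisfies

$$w(x,y)\,|f(x)-f(y)|\le2\qquad\text{on every arc}. \tag{4}$$

Let the values of $f$ at the ends of the arc be $a<b$. Put $\beta(t)=\min((t-a)_+,b-a)$, and let $\Theta$ be an antiderivative of $\beta$. Conservation of flow gives $\sum_{x',y'}w(x',y')[\Theta(f(y'))-\Theta(f(x'))]=0$. Since $Lf$ is the indicator of $v$ and $\beta(0)=0$,

$$b-a\ge\langle\beta(f),Lf\rangle=\sum_{x',y'}w(x',y')\big[\Theta(f(y'))-\Theta(f(x'))-\beta(f(x'))(f(y')-f(x'))\big].$$

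Every term is nonnegative by convexity, and the term of $(x,y)$ is $w(x,y)(b-a)^2/2$. This proves (4). Reversing all arcs proves it for $f=g(u,\cdot)$.

Decompose $w$ into at most $4n^2$ weighted simple cycles. Those through $o$ have weight at most 1. One at a time, continuously lower each cycle of weight above $\Omega=16n^4/\delta$ to weight $\Omega$.

Suppose the current cycle $C$ has weight $m$. Fix $x_0\in C$, and write $x^+$ for the successor of $x$. Then

$$\frac{\partial g(u,v)}{\partial m}=-\sum_{x\in C}\big(g(u,x)-g(u,x_0)\big)\big(g(x,v)-g(x^+,v)\big).$$

Subtracting $g(u,x_0)$ is allowed because the second factors sum to zero. By (4), the absolute value is at most $n(2n/m)(2/m)$. So each cycle changes $g(u,v)$ by at most $4n^2/\Omega$, for a total of at most $\delta$. At the end, $\pi\le4n^2\Omega$. ∎

## B. Proof of Theorem 4.1

Take $K=C\,p\,(J+1)^2\log_2n$ for a large constant $C$, with $J=\Theta(\log n)$ large enough that $2nK2^{-J}\le1/100$.

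**Items 1 and 2.** The sum $\sum_z\psi_z(u)$ is the expected number of nodes that, when first visited by the walk from $u$, precede all nodes visited so far. Fix a walk with $m\le n$ distinct nodes. In a random order, these record events are independent, with probabilities $1,\frac12,\dots,\frac1m$. Their number $R$ therefore has $\mathbb E\,2^R=m+1$.

Jensen's inequality gives $\mathbb E\,2^{\sum_z\psi_z(u)}\le n+1$, and likewise for $\bar\psi$. By Markov's inequality and a union bound, (3) fails with probability at most $1/20$. Fix a good order.

A slice with $j=J+1$ is kept with total probability at most $1/100$. Any other slice is nonzero at $u$ only if $\xi_i<\psi_z(u)$, or $\xi_i<\bar\psi_z(u)$ for a backward slice. So the expected number of these kept in each direction is at most $2Kp$. Chernoff's bound gives item 2, with $q=O(Kp)$ and failure probability at most $1/100$.

**Imbalance of a slice.** Let $f=(\psi_z-a)_+$ with $0\le a\le1$.

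- If $u\succ z$, then $\psi_z$ is harmonic at $u$, so $(Lf)(u)\le0$ by convexity.
- If $u\prec z$, then $f(u)=0$, so again $(Lf)(u)\le0$.
- At the root, $0\le(Lf)(z)\le(L\psi_z)(z)=d_z$.

Also $\sum_u(Lf)(u)=\sum_vw(o,v)f(v)\ge0$. Hence $\|Lf\|_1\le2d_z$. The same argument applies with all arcs reversed, so

$$\|Lb_i\|_1\le4c_i,\qquad\|L^\top\bar b_i\|_1\le4c_i. \tag{5}$$

Put $m_{ki}=\bar b_k^\top Lb_i$. By (5) and item 2, the sum of $|m_{ki}|$ over kept $k$ is at most $4qc_i$, and its sum over kept $i$ is at most $4qc_k$. Since $A_{ki}=m_{ki}/\sqrt{c_kc_i}$, Cauchy–Schwarz gives $\|A\|\le4q$.

**Sampling.** Let $F$ have a column $\sqrt{\xi_i/c_i}\,b_i=\xi_ib_i/\sqrt{d_z}$ for every index $i=(z,j)$, kept or not. Define $\bar F$ likewise. By (2),

$$g=FE\bar F^\top,$$

where $E$ is block diagonal with all-ones blocks of size $J+1$. In particular, $F$ and $\bar F$ have rank $n$.

Let $\phi_i=b_i/\sqrt{c_i}$. By (5) and (3), we have $|m_{ki}|\le4c_k$ and $\sum_k\xi_k|m_{ki}|\le4pc_i$. Therefore

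$$\|\bar F^\top L\phi_i\|^2=\sum_k\frac{\xi_km_{ki}^2}{c_kc_i}\le16p.$$

Since $\phi_i=gL\phi_i=F(E\bar F^\top L\phi_i)$, it follows that

$$\phi_i^\top(FF^\top)^{-1}\phi_i\le16p(J+1)^2. \tag{6}$$

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $n\times n$ matrices have norms at most $\rho$ and expected sum $I$, then their sum dominates $I/2$ except with probability $ne^{-1/(8\rho)}$.

Apply it to $FF^\top=\sum_i\xi_i\phi_i\phi_i^\top$, conjugated by $(FF^\top)^{-1/2}$, with each kept term divided by its sampling probability. Terms kept with certainty can be split into small deterministic pieces. By (6), we may take $\rho=16p(J+1)^2/K$. The resulting coefficients $\max(\xi_i,1/K)$ are at most 1. Thus, except with probability $1/100$,

$$\Phi\Phi^\top\succeq\tfrac12FF^\top\quad\text{and, symmetrically,}\quad\bar\Phi\bar\Phi^\top\succeq\tfrac12\bar F\bar F^\top.$$

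**Items 3 and 4.** These inequalities give $F=\Phi U$ and $\bar F=\bar\Phi\bar U$ with $\|U\|,\|\bar U\|\le\sqrt2$. So $g=\Phi Z\bar\Phi^\top$ with $\|Z\|\le2(J+1)$.

Then $AZA=\bar\Phi^\top LgL\Phi=A$. Hence $A^+=(A^+A)Z(AA^+)$ has norm at most $\|Z\|$. Finally, $AA^+A=A$ reads

$$\bar\Phi^\top L\,(\Phi A^+\bar\Phi^\top-g)\,L\Phi=0.$$

As $\Phi$, $\bar\Phi$ and $L$ have rank $n$, item 4 follows. ∎

## C. Proof of Claim 5.2

For $z\in V$ and a node set $Q$, define the *loads*

$$\Lambda_z(Q)=\sum_{y\preceq z}\max_Q\psi_y,\qquad\bar\Lambda_z(Q)=\sum_{y\preceq z}\max_Q\bar\psi_y.$$

Both are subadditive in $Q$, and both are at most $p$ on a single node.

**Lemma C.1.** *If $\psi_z(u)>2^{-J}$, there is a connected set $Q$ in $\mathcal G$ containing $u$ and $z$, on which $\psi_z\ge\psi_z(u)/2$, and with $\Lambda_z(Q)+\bar\Lambda_z(Q)=O(\lambda^3)$. The same holds with $\bar\psi_z$ in place of $\psi_z$.*

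*Proof.* For $u=z$ take $Q=\{z\}$. Otherwise $u\succ z$. Stop walks when they reach $S=\{y\preceq z\}\cup\{o\}$.

*Forward load.* Along the stopped forward walk from any node $x$, each $\psi_y$ with $y\preceq z$ is a martingale in $[0,1]$. By Doob's inequality, its maximum reaches $t$ with probability at most $\psi_y(x)/t$. The expected maximum is therefore at most $1/n+\psi_y(x)\ln n$. So the visited set has expected load at most $a=1+p\log_2n$.

Cut the walk each time the load of its current segment exceeds $2a$, and start a new segment there. Each segment has load at most $2a+p\le3a$. Given the past, it ends in a cut with probability at most $1/2$. Hence

$$\Pr[\Lambda_z>3aj]\le2^{-j}. \tag{7}$$

The same bound holds for $\bar\Lambda_z$ along the backward walk.

*Backward load of the forward walk.* Consider the forward trajectories from $u$ that first enter $S$ at $z$ and have $\bar\Lambda_z>3a(j+1)$. The probability of each is $\pi(z)/\pi(u)$ times the backward probability of its reversal.

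These backward probabilities sum to an expected number of visits. They count the visits to $u$ by the backward walk from $z$, once its load exceeds $3a(j+1)$ and before it returns to $S$. By (7), applied after the first step, the load becomes this large with probability at most $2^{-j}$. From any node $x$, the expected number of backward visits to $u$ is $g(u,x)\pi(u)\le\pi(u)$, by (1). So the forward trajectories in question have total probability at most $\pi(z)2^{-j}$.

*Choice of $Q$.* The stopped walk from $u$ ends at $z$ with probability $\psi_z(u)$. It does so after passing a node with $\psi_z<\psi_z(u)/2$ with probability at most $\psi_z(u)/2$. Since the network is capped, some $j=O(\lambda)$ satisfies

$$(1+\pi(z))\,2^{-j}<2^{-J-1}<\psi_z(u)/2.$$

Thus some trajectory has all the required properties. Let $Q$ be its node set. The backward statement follows by exchanging the two walks. ∎

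Fix these sets before sampling. Subdivide each edge of $\mathcal G$ by a midpoint, which creates no $K_h$ minor.

The *body* of a slice with $j\le J$ is the union of the sets $Q$ over all $u$ in its support. For a forward slice with root $z$, it lies in $\{\psi_z\ge\xi_i/2\}$, and similarly for a backward slice. The *region* of the slice is its body together with the midpoints of all incident edges. Regions are connected, and adjacent slices have intersecting regions. Order the regions by their roots, breaking ties arbitrarily.

Every point of a region is joined to its root $z$ by a path inside the region, which we call a *leg*. The leg uses nodes of one set $Q$, midpoints between them, and possibly a final midpoint leading toward one further node $v$. Any region that meets the leg has a body that meets $Q\cup\{v\}$.

The expected number of kept slices with root $y\preceq z$ and such a body is at most

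$$4K\big(\Lambda_z(Q\cup\{v\})+\bar\Lambda_z(Q\cup\{v\})\big)=O(K\lambda^3).$$

There are at most $2n^3$ choices of direction, $z$, $u$ and $v$. By Chernoff's bound, with probability at least $0.9$, no slice with $j=J+1$ is kept and:

$(*)$ *Each leg of a kept region meets at most $q'=O(K\lambda^3)$ earlier kept regions.*

**Counting intersections.** Take any $t$ kept regions, and consider intersecting pairs $R,R'$ with $R'$ earlier. By $(*)$, at most $q't$ pairs have the root of $R$ inside $R'$. Let $e$ be the number of other pairs.

For each other pair, follow a leg of $R$ from its root until it first meets $R'$, at a point $x$. Take also a leg of $R'$ to $x$. The *blockers* of the pair are the regions other than $R'$ that precede $R$ and meet the first leg, together with those that precede $R'$ and meet the second. There are at most $2q'$ blockers.

Select each of the $t$ regions independently with probability $\rho=1/(4q')$. The *core* of a selected region is the component of its root after all earlier selected regions are deleted from it. It is empty if the root is deleted. The nonempty cores are disjoint and connected, so their adjacency graph has no $K_h$ minor. Such a graph has $O(h\sqrt{\log h})$ edges per node (Thomason, 1984).

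With probability at least $\rho^2/2$, both members of a given pair are selected and no blocker is. Their cores are then adjacent at $x$. Taking expectations gives $e\rho^2/2=O(h^2\rho t)$. So any $t$ regions have $O(h^2q't)$ intersecting pairs.

Finally, we use the following theorem (Lee, 2017; see also Korhonen & Lokshtanov, 2024). If $t$ connected sets in a $K_h$-minor-free graph have $e$ intersecting pairs, their intersection graph has a separator of size at most $h^{O(1)}\sqrt e\,\log(2t)$. Since $t\le2nJ$, the claim follows. ∎

## D. Proof of Lemma 5.3

Let $\ell=\lceil\log_2m\rceil$, and let $k=\Theta(\sigma^2r^4\ell^4)$ be a sufficiently large multiple of 16. Call a path *short* if it has at most $r$ edges. We prove:

$(**)$ *For every node set $U$ there is a set $U'$ with $|U'|\le|U|/2$, such that short paths avoiding $U'$ join any one node to fewer than $k$ nodes of $U$.*

This implies the lemma. Let $U_0$ be the set of all nodes, and put $U_{i+1}=U_i'$. The sequence becomes empty within $\ell+1$ steps. Give each node the largest $i$ for which it lies in $U_i$, and place larger values first. A path whose earliest node has value $i$ avoids $U_{i+1}$. So each node weakly $r$-reaches fewer than $k$ nodes of each value.

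**A linear program.** A *fan* consists of $k$ short paths from a common node to distinct nodes of $U$. Minimize $\sum_vy(v)$ over $y\ge0$, subject to the paths of each fan having average $y$-weight at least 1. Let $\mu$ be the optimum. The indicator of $U$ is feasible, so $\mu\le|U|$. If there are no fans, take $U'=\emptyset$.

Otherwise, duality gives a distribution on fans under which a uniformly chosen path of a random fan contains any fixed node with probability at most $1/\mu$. Form a *link* by drawing a fan and taking two of its paths, uniformly and independently. A link is connected, has at most $3r$ nodes, and has two ends in $U$. Draw $s=2\ell|U|$ independent links.

Fix a partition of $U$ into parts of size at most $k/16$. A link has both ends in one part with probability at most $1/16$. So this happens to at least half of the links with probability at most $2^s16^{-s/2}=2^{-s}$. There are at most $|U|^{|U|}\le2^{s/2}$ partitions.

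Each node lies in at most $2s/\mu$ links in expectation. By Chernoff's bound, it lies in more than $c=12s/\mu\ge24\ell$ links with probability at most $2^{-c}$. We can therefore fix links such that every node lies in at most $c$ of them, and every such partition separates the ends of more than $s/2$ of them.

The links cover at most $3rs$ nodes. In the subgraph they induce, remove separators recursively until all components have size at most $k/16$. Splitting a piece of size $t$ costs $\sigma/\sqrt t$ per node. These costs form a geometric series, so $O(\sigma rs/\sqrt k)$ nodes are removed.

Partition $U$ by the resulting components, with its other nodes as singletons. Every link with separated ends contains a removed node. Thus $s/2\le c\cdot O(\sigma rs/\sqrt k)$, which gives

$$\mu=O(\sigma r\ell|U|/\sqrt k).$$

**Rounding.** Put each $v$ in $U'$ independently with probability $\min(1,(r+3)\ell\,y(v))$. By the choice of $k$, we have $\mathbb E|U'|\le|U|/8$. There are at most $2m^{r+1}$ short paths, and one of weight at least 1 is missed with probability at most $m^{-r-3}$. So with probability at least $1/4$, the set $U'$ meets all such paths and has size at most $|U|/2$.

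Every fan contains a path of weight at least 1, so no fan avoids $U'$. This proves $(**)$. Violated constraints can be found by computing lightest paths with at most $r$ edges, so the ellipsoid method solves the program in polynomial time. ∎

## E. Proofs for Section 5.2

**Proof of Theorem 5.4.** With probability at least $1/2$, Theorem 4.1 and Claim 5.2 both apply to the capped network. Put

$$B=\frac1{4q}\begin{pmatrix}0&A^\top\\A&0\end{pmatrix},\qquad\kappa=8q(J+1).$$

The nonzero singular values of $B$ lie in $[1/\kappa,1]$. Hence the upper right block of $\frac1{4q}\sum_{j<m}(I-B^2)^jB$ differs from $A^+$ by at most $\|A^+\|e^{-m/\kappa^2}$ in norm.

Since $c_i\ge1$, the rows of $\Phi$ and $\bar\Phi$ have norm at most $\sqrt q$. So there are coefficients $|a_j|\le2^{O(r)}$, with $r=O(\kappa^2\lambda)$, such that

$$\tilde g=(\Phi\;\;0)\Big(\sum_{j\le r}a_jB^j\Big)(0\;\;\bar\Phi)^\top$$

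is entrywise within $\varepsilon/(3n)$ of the capped $g$.

Order the slice graph by Lemma 5.3. For a slice $c$, let $\Pi_{>c}$ project onto the slices after $c$, and let $\Pi_{\ge c}$ include $c$ as well. Define

$$\alpha_{c,i}=(\Pi_{>c}B)^i\mathbf e_c,\qquad\beta_{c,i}=(\Pi_{\ge c}B)^i\mathbf e_c.$$

Splitting each walk at the first visit to its earliest slice gives $B^j=\sum_c\sum_{i\le j}\alpha_{c,i}\beta_{c,j-i}^\top$. Thus $\tilde g=XY^\top$, with columns

$$X_{c,i}=(\Phi\;\;0)\,\alpha_{c,i},\qquad Y_{c,i}=(0\;\;\bar\Phi)\sum_{j=i}^ra_j\beta_{c,j-i}\qquad(0\le i\le r).$$

Row $u$ is nonzero in column $(c,i)$ only if one of its at most $q$ slices weakly $r$-reaches $c$. So each row has $q(r+1)\cdot O(\sigma^2r^4\lambda^5)=(h\lambda)^{O(1)}$ nonzero entries, where $\sigma$ is the factor from Claim 5.2.

Divide row $v$ of $Y$ by the value $g(v,v)\ge1/n$ of the original network. By Lemma 2.2, the product is now within $2\varepsilon/3$ of $H$. All entries have magnitude $2^{O(r)}$, so rounding them to $O(r)$ bits adds at most $\varepsilon/3$. The regions of Appendix C appear only in the analysis, and each step of the algorithm takes polynomially many operations. ∎

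**Proof of Corollary 5.5.** Multiply the rows of $P$ indexed by $T$ by $\eta=\varepsilon/4$. The new chain has $N'_{TT}=(I-\eta P\langle T\rangle)^{-1}$. So $(N'_{TT}-I)/\eta$ is entrywise within $\varepsilon/2$ of $P\langle T\rangle$.

Apply Theorem 5.4 to the new chain with error $\varepsilon\eta/8$. Retain only the rows in $T$, and multiply row $v$ of $Y$ by $N'(v,v)\le2$, rounding as before. ∎

**Proof of Corollary 5.6.** We have $\|N\|_\infty\le D$. Theorem 5.4 therefore gives sparse factors of a matrix $\tilde N$ with $\|\tilde N-N\|_\infty\le\delta=\varepsilon/(12D)$.

For labels $\mathbf f_T$, the strong Markov property gives $\mathbf f(x)=N_{xT}(N_{TT})^{-1}\mathbf f_T$. Here $\|(N_{TT})^{-1}\|_\infty=\|I-P\langle T\rangle\|_\infty\le2$. So replacing $N$ by $\tilde N$ changes the value by at most $4\delta+8D\delta\le\varepsilon$.

Compute the sparse vector $Y_T^\top(\tilde N_{TT})^{-1}\mathbf f_T$ once. Each value is its inner product with one row of $X$. ∎

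**Proof of Proposition 5.7.** Call the branch sets of the minor $A_1,\dots,A_m,B_1,\dots,B_m$. Choose in each a spanning tree, with root $a_i$ or $b_j$, and choose one edge between each $A_i$ and $B_j$.

Given bits $x_{ij}$, let the walk from $a_i$ move down its tree and select each of the $m$ chosen edges with probability $1/m$. It crosses the edge to $B_j$ if $x_{ij}=1$, and is absorbed otherwise. Inside $B_j$ it moves to $b_j$ and is then absorbed.

Now $H(a_i,b_j)=x_{ij}/m$, so $2m$ rows determine $m^2$ arbitrary bits. ∎

## F. Proofs for Section 6

**Proof of Theorem 6.2.** Each step of the walk is absorbed with probability at least $\gamma=1/(n\omega)$. Once $\tau$ later unlabeled points have arrived, a point is *retired*, and its row of $P$ is final. Group the retired points into $O(\log n)$ dyadic blocks, as in a binary counter. Treat the other unlabeled points as singleton blocks.

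For a block $U$, let $\partial U$ consist of its first $\tau$ and last $\tau$ points. Put $N_U=(I-P_{UU})^{-1}$ and $\mathbf f_U=N_U\mathbf y_U$. We store three things:

- sparse factors approximating $N_U$ on $\partial U\times\partial U$;
- an approximation of $\mathbf f_U$ on $\partial U$;
- the arcs between different blocks, and the weighted degrees and label weights of boundary points, exactly.

Arcs between blocks have both ends among the $O(\tau\log n)$ boundary points. By the excluded minor, there are $O(h^2\tau\log n)$ of them.

*Merging.* Take any collection of blocks, and let $S$ be the union of their boundaries. Let $N_0$ be the block diagonal matrix of their $N_U$ on $S$, let $\mathbf f_0$ collect their vectors, and let $E$ hold the transition probabilities between them. The corresponding quantities for their union, restricted to $S$, satisfy

$$N=(I-N_0E)^{-1}N_0,\qquad\mathbf f=(I-N_0E)^{-1}\mathbf f_0. \tag{8}$$

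Here $(I-N_0E)^{-1}=I+NE$ has $\infty$-norm at most $2/\gamma$.

Suppose the stored data are $N_0+\Delta$ and $\mathbf f_0+\mathbf e$, with both errors at most $\eta\le\gamma/4$ in this norm. The perturbed inverse $\tilde M$ then has norm at most $4/\gamma$. The errors in (8) are $\tilde M\Delta(I+EN)$ and $\tilde M(\mathbf e+\Delta E\mathbf f)$. Both are at most $8\eta/\gamma^2$.

*Recompression.* Set $\eta_0=\varepsilon(\gamma^2/17)^{\lceil\log_2n\rceil+2}$ and $\eta_j=(17/\gamma^2)^j\eta_0$. We maintain error at most $\eta_j$ for blocks of size $2^j$.

By Theorem 5.4, the true boundary matrix of every block has factors with $\infty$-norm error at most $\eta_0$ and length $\tau(h\log(n\omega/\varepsilon))^{O(1)}$. When two blocks of size $2^j$ merge, enumerate all factors of that length. Keep the first whose product is within $8\eta_j/\gamma^2+\eta_0$ of the matrix computed by (8), restricted to the new boundary. Such factors exist, and their true error is at most $16\eta_j/\gamma^2+\eta_0\le\eta_{j+1}$. Round the vector to within $\eta_0$.

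The dense matrix in (8) is never stored. Determinants of rational matrices can be computed in workspace polylogarithmic in the input length (Berkowitz, 1984). So its entries, and the required comparisons, can be recomputed on demand within the space bound.

To answer an arriving point, evaluate its coordinate in (8) over all current blocks. The error is at most $8\eta_{\lceil\log_2n\rceil}/\gamma^2\le\varepsilon$. ∎

**Proof of Proposition 6.3.** In the index problem, Alice holds $k$ bits and sends one message to Bob, who must recover a bit of his choice with probability $2/3$. This requires $\Omega(k)$ bits (Kremer et al., 1999).

Let $m=\lfloor\tau/2\rfloor$. The stream begins with a point labeled 0, to which every unlabeled point has an arc of weight 1. All other arcs have weight $30m$. Alice streams $a_1,\dots,a_m,b_1,\dots,b_m$, with an arc $a_i\to b_j$ exactly when her bit $x_{ij}$ is 1.

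To read $x_{ij}$, Bob adds a point labeled 1 with an arc from $b_j$. He then adds an unlabeled point $z$, with arcs $z\to a_i$ and $b_{j'}\to z$ for all $j'\ne j$.

If $x_{ij}=0$, then $\mathbf f(z)=0$. If $x_{ij}=1$, the walk restricted to heavy arcs reaches label 1 in at most $3m$ expected steps. Each step takes a light arc with probability at most $1/(30m)$, so $\mathbf f(z)\ge0.9$. The algorithm's memory therefore solves the index problem on $m^2$ bits.

For the forest bound, start with one point of each label. Give each of $\tau$ unlabeled points an arc to the label that encodes one of Alice's bits. Bob adds a point with an arc of weight 30 to the queried point and an arc of weight 1 to label 0. Its harmonic value is $0$ or $30/31$, which reveals the bit. ∎
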